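# The Order of the Step Sizes in Subgradient Methods for Convex-Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which order a given list of step sizes should be used in the projected subgradient method for saddle-point problems, when the output is the function value at the last iterate. We consider nonsmooth functions that are strongly convex in one variable and concave in the other. An explicit formula gives the worst-case error of every list up to absolute constants, as long as this error is below its natural scale. For every list, the descending order is the best and the ascending order is the worst, again up to absolute constants.

The effect of the order is polynomial. The best list of length $K$ has error of order $K^{-1/2}$. The best ascending list, the best constant list, and the best sequence chosen without knowing $K$ all have error of order $K^{-1/3}$. In convex minimization, the same restrictions cost only logarithmic factors.

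## 1 Introduction

Let $X$ and $Y$ be nonempty closed convex subsets of real Hilbert spaces, and let $\mu>0$. We consider $f:X\times Y\to\mathbf R$ such that each $f(\cdot,y)$ is lower semicontinuous and $\mu$-strongly convex, and each $f(x,\cdot)$ is upper semicontinuous and concave. We assume that $f$ has a saddle-point $z^*$, and we write $f^*=f(z^*)$.

Given a list $t=(t_0,\dots,t_{K-1})$ of positive step sizes, the subgradient method generates $z^k=(x^k,y^k)$ by

$$
x^{k+1}=\mathrm P_X(x^k-t_kg_k),\qquad y^{k+1}=\mathrm P_Y(y^k-t_kh_k), \tag{1.1}
$$

where $g_k\in\partial_xf(z^k)$ and $h_k\in\partial_y(-f)(z^k)$. Fix $G,R>0$. The *worst-case error* $\mathcal E(t)$ is the supremum of $|f(z^K)-f^*|$ over all such problems and all runs with

$$
\|z^0-z^*\|\le R\qquad\text{and}\qquad \|(g_k,h_k)\|\le G\quad(0\le k\le K).
$$

Ouyang [9] proves convergence of averaged values for (1.1), with bounds that do not depend on the order of the steps. The experiments in that paper nevertheless reorder the steps to gain speed, and they show an unexplained convergence of $f(z^k)$ itself. This leads to our question.

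> How does $\mathcal E(t)$ depend on the order of the steps, and which order is best?

To state the answer, we treat the initial distance as one more step, $t_{-1}=R/G$. For $-1\le k\le K-1$ and $n\in\mathbf N=\{0,1,\dots\}$, put

$$
r_k=\sum_{i=k+1}^{K-1}t_i,\qquad d_n=\Big(\sum_{k:\ n\le\mu r_k<n+1}t_k^2\Big)^{1/2},\qquad
B(t)=G^2\sum_{n\in\mathbf N}\Big(\frac{\mu d_n^2}{n+1}+e^{-n}d_n\Big).
$$

Thus $r_k$ is the time that remains after step $k$. Let $t^\downarrow$ and $t^\uparrow$ be the descending (nonincreasing) and ascending (nondecreasing) rearrangements of $t_0,\dots,t_{K-1}$. We prove that there are absolute constants $c,C>0$ such that every list satisfies

$$
c\min\{B(t),G^2/\mu\}\le\mathcal E(t)\le C\,B(t)
\qquad\text{and}\qquad
c\,\mathcal E(t^\downarrow)\le\mathcal E(t)\le C\,\mathcal E(t^\uparrow). \tag{1.2}
$$

Some curvature is necessary: when $\mu=0$, no list makes the error small (Example 2.1).

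### 1.1 Related work

Averaged iterates of (1.1) are studied in [7] and [9]. For smooth saddle-point problems, last-iterate rates have been obtained by changing the method, for instance with negative steps [13] or with regularized extragradient steps [15].

The last iterate is much better understood in convex minimization. The usual steps give the rate $\log K/\sqrt K$ [12, 4], and steps adapted to $K$ give $1/\sqrt K$ [5, 14]. Constant steps lose only a logarithmic factor [14]. Kornowski and Shamir [6] show that the optimal rate without knowledge of $K$ is $\sqrt{\log K/K}$. Condat and Richtárik [3] compute the exact worst case of proximal stochastic gradient descent for a large class of schedules.

The closest result under our curvature assumption concerns continuous time. Niederländer [8] considers the Lagrangian of a smooth strongly convex program with linear equality constraints. He proves that the saddle flow has speed $o(s^{-1/2})$ at time $s$, using the classical identity $\frac{d}{ds}f=\|\dot y\|^2-\|\dot x\|^2$.

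### 1.2 Comparison with related work

- We estimate the last value rather than the averages in [7, 9], and we do so from both sides for arbitrary steps. The price is strong convexity in one variable. No smoothness or special form of coupling is needed.
- The first part of $B$ resembles the known bounds for minimization. Its lower bound, Lemma 3.6, adapts the construction of [4] and [6]. The second part measures rotation between $x$ and $y$. It is linear in $d_n$, and it causes the exponent $1/3$ in Theorem 4.1.
- Lemma 3.2 is a finite-difference substitute for the identity used in [8]. It gives displacement $O(1/s)$ per unit time, in analogy with H. Brézis's regularizing effect for subgradient flows [2]. It also gives the exact rate at which rotations decay, which is why the two sides of (1.2) match.

### 1.3 Outline

Section 2 recalls the saddle operator and its flow. Section 3 proves (1.2). Section 4 applies it to particular step sizes, and Section 5 concludes.

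## 2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

Multiplying points by $\mu/G$, values by $\mu/G^2$ and steps by $\mu$ preserves (1.1). It multiplies both $\mathcal E$ and $B$ by $\mu/G^2$. **We therefore assume $\mu=G=1$**, except in statements where these parameters are displayed. For $\rho>0$, put

$$
\Sigma_\rho=\sum_{k=-1}^{K-1}\frac{t_k^2}{\rho+r_k},\qquad \Gamma=\sum_{n\in\mathbf N}e^{-n}d_n .
$$

For $\rho\ge1$ we have $\Sigma_\rho\le\sum_n d_n^2/(\rho+n)\le2\Sigma_\rho$. In particular, $\Sigma_1+\Gamma\le B\le2\Sigma_1+\Gamma$.

For $z\in X\times Y$, let $Az=\partial_xf(z)\times\partial_y(-f)(z)$, with subdifferentials taken relative to $X$ and $Y$. Set $Az=\varnothing$ elsewhere. Let $|Az|$ be the least norm of an element of $Az$.

**Fact 2.1** ([11]; [2, Chapter II and Theorem 3.1]).

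1. The operator $A$ is maximal monotone, and its zeros are the saddle-points.
2. For every $\lambda>0$ and every $z$, there is a unique point $J_\lambda z$ with $(z-J_\lambda z)/\lambda\in AJ_\lambda z$.
3. For $z\in\operatorname{dom}A$, there is a unique Lipschitz curve $u(s)=S(s)z$ in $\operatorname{dom}A$ with $u(0)=z$ and $-\dot u\in Au$ almost everywhere. The maps $S(s)$ form a nonexpansive semigroup. Moreover, $|Au(s)|\le|Az|$ for all $s$, and $\|\dot u\|\le|Az|$ almost everywhere.

We call such a curve a *trajectory*.

Let $(g,h)\in Az$ and $(g',h')\in Az'$, where $z=(x,y)$ and $z'=(x',y')$. Comparing $f(z)$ and $f(z')$ with $f(x',y)$ gives

$$
f(z)-f(z')\le\langle g,x-x'\rangle+\langle h',y'-y\rangle-\tfrac12\|x-x'\|^2. \tag{2.1}
$$

Using this also with $z$ and $z'$ exchanged, we obtain

$$
|f(z)-f(z')|\le(|Az|+|Az'|)\,\|z-z'\|, \tag{2.2}
$$

$$
\langle(g,h)-(g',h'),z-z'\rangle\ge\|x-x'\|^2. \tag{2.3}
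$$

Our assumptions cover Lagrangians of strongly convex programs with continuous convex constraints and a Lagrange multiplier, such as the toy example of [9]. The next example shows what happens without curvature.

**Example 2.1.** Let $f(x,y)=\sigma xy$ on $\mathbf R^2$, with $\sigma=G/R$. Step $k$ multiplies $x+\mathrm iy$ by $1+\mathrm i\sigma t_k$, which has modulus at least $1$. Choose $z^0$ so that $x^K=y^K=R/\sqrt2$. Then $z^0,\dots,z^K$ have norm at most $R$, and their gradients have norm at most $G$. Yet $f(z^K)-f^*=GR/2$, whatever the list.

## 3 The last value of the subgradient method

### 3.1 Estimates along trajectories

For $z\in\operatorname{dom}A$ and $\lambda\ge0$, define

$$
\omega_\lambda(z)=\max_{0\le s\le\lambda}\|S(s)z-z\|,\qquad V_\lambda(z)=\int_\lambda^\infty\frac{\omega_l(z)^2}{l^2}\,dl .
$$

By Fact 2.1, $\omega_\lambda(z)$ is nondecreasing and subadditive in $\lambda$, and

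$$
\omega_\lambda(S(s)z)\le\omega_\lambda(z)\le\lambda|Az|,\qquad
\omega_\lambda(z)\le\omega_\lambda(z')+2\|z-z'\|,\qquad
\omega_\lambda(z)^2\le\lambda V_\lambda(z). \tag{3.1}
$$

In particular, $\omega_\lambda(z)\le2\|z-z^*\|$ and $V_0(z)<\infty$.

Comparisons between resolvents and semigroups, such as (i) below, are classical in nonlinear interpolation [1].

**Lemma 3.1.** Let $z,w\in\operatorname{dom}A$, let $u(s)=S(s)z$, and let $\lambda>0$.

(i) $\|z-J_\lambda z\|\le2\omega_\lambda(z)$ and $|AJ_\lambda z|\le2\omega_\lambda(z)/\lambda$.

(ii) $|f(J_\lambda z)-f^*|\le CV_\lambda(z)$ and $|f(z)-f^*|\le CV_0(z)$.

(iii) Suppose that $\|u-w\|\le\rho$ on an interval of length $L$, and that $L|Aw|\le\rho$. Then $\big|\int_I(f(u)-f(w))\,ds\big|\le\frac32\rho^2$ for every subinterval $I$.

*Proof.* (i): Put $p=J_\lambda z$, $\delta=\|z-p\|$ and $\omega=\omega_\lambda(z)$. Almost everywhere on $[0,\lambda]$, monotonicity gives

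$$
\tfrac12\tfrac{d}{ds}\|u-p\|^2\le-\lambda^{-1}\langle z-p,u-p\rangle\le\lambda^{-1}(\delta\omega-\delta^2).
$$

The integral of the left side is at least $\langle z-p,u(\lambda)-z\rangle\ge-\delta\omega$. Hence $\delta\le2\omega$. The second claim follows from the definition of $J_\lambda$.

(ii): By (i), (2.2) and $\omega_{2\lambda}\le2\omega_\lambda$,

$$
|f(J_\lambda z)-f(J_{2\lambda}z)|\le\frac{24\,\omega_\lambda(z)^2}{\lambda}\le48\int_\lambda^{2\lambda}\frac{\omega_l(z)^2}{l^2}\,dl .
$$

By (i), (2.2) and (3.1), $f(J_\lambda z)$ tends to $f^*$ as $\lambda\to\infty$ and to $f(z)$ as $\lambda\to0$. Summing over dyadic multiples of $\lambda$ proves both claims.

(iii): Write $u=(x,y)$ and $w=(\bar x,\bar y)$. Two applications of (2.1) give

$$
\tfrac12\tfrac d{ds}\|y-\bar y\|^2-\rho|Aw|\le f(u)-f(w)\le-\tfrac12\tfrac d{ds}\|x-\bar x\|^2+\rho|Aw|.
$$

Integrate over $I$. ∎

Strong convexity damps only the motion of $x$. The next lemma shows that $y$ cannot move much more than $x$ unless the value increases.

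**Lemma 3.2.** Let $u=(x,y)$ be a trajectory, let $l>0$, and let $v$ differ from $f\circ u$ by a constant. Put

$$
\Delta u(s)=u(s+l)-u(s),\qquad Z=\|\Delta u\|^2,\qquad \phi=\|\Delta y\|^2-\|\Delta x\|^2 .
$$

Then $Z$ is nonincreasing, and $Z'\le-Z+\phi$ almost everywhere. For $0\le a\le b$,

$$
\int_a^b\phi\,ds\le l\,\omega_l(u(a))^2+2\int_0^l\big[\theta\,v(b+\theta)-(l-\theta)\,v(a+\theta)\big]\,d\theta . \tag{3.2}
$$

*Proof.* By (2.3), $Z'\le-2\|\Delta x\|^2=-Z+\phi$. This gives the first two claims.

Apply (2.1) to $u(s)$ and $u(s')$. For almost all $(s,s')$,

$$
\partial_{s'}\|y(s')-y(s)\|^2+\partial_s\|x(s')-x(s)\|^2\le2\big(v(s')-v(s)\big).
$$

Integrate over the region $a\le s\le s'\le b+l$, $s'-s\le l$.

Integrating the first term in $s'$ first shows that it contributes at least $\int_a^b\|\Delta y\|^2$. Integrating the second term in $s$ first gives

$$
-\int_a^b\|\Delta x\|^2ds-\int_a^{a+l}\|x(s')-x(a)\|^2ds'\ \ge\ -\int_a^b\|\Delta x\|^2ds-l\,\omega_l(u(a))^2 .
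$$

The right side integrates to $2\int_a^{b+l}\big[(s-b)_+-(a+l-s)_+\big]v(s)\,ds$. This proves (3.2). ∎

**Lemma 3.3.** Let $z,w\in\operatorname{dom}A$, $T\ge1$ and $\lambda>0$. Then

(i) $\omega_1(S(T)z)\le C\big(|Aw|+\|z-w\|/T\big)$;

(ii) $\omega_\lambda(S(1)z)^2\le e^{-1}\omega_\lambda(z)^2+C\lambda^2V_\lambda(z)$.

*Proof.* We apply Lemma 3.2 to $u(s)=S(s)z$.

(i): Put $\rho=\|z-w\|+2T|Aw|$ and $v=f(u)-f(w)$. We have $\|u(s)-w\|\le\|z-w\|+s|Aw|$, so Lemma 3.1(iii) applies on $[0,T+1]$.

Let $0<l\le1$. From $Z\le\phi-Z'$ and (3.2),

$$
\int_a^bZ\,ds\le2\,\omega_1(u(a))^2+2\int_0^l\big[\theta\,v(b+\theta)-(l-\theta)\,v(a+\theta)\big]\,d\theta .
$$

For $s_0\in\{0,T/2\}$, average over $a\in[s_0,s_0+T/6]$ and $b\in[s_0+T/3,s_0+T/2]$. Each resulting average of $v$ has modulus at most $9\rho^2/T$. Since $Z$ is nonincreasing,

$$
\frac T6\,Z(s_0+T/2)\le2\,\omega_1(u(s_0))^2+\frac{18\rho^2}{T}.
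$$

Taking the supremum over $l$ gives

$$
\omega_1(u(s_0+T/2))^2\le\frac{12}{T}\,\omega_1(u(s_0))^2+\frac{108\rho^2}{T^2}.
$$

Use this for both values of $s_0$, starting from $\omega_1(z)\le2\rho$. We get $\omega_1(u(T))^2\le C\rho^2/T^2$.

(ii): Let $0<l\le\lambda$ and $v=f(u)-f^*$. For $a\ge0$, apply Lemma 3.1(iii) on $[a,a+l]$ with the point $J_lu(a)$ and $\rho=3\omega_l(z)$. Its hypotheses hold by Lemma 3.1(i). Together with Lemma 3.1(ii) and (3.1), this gives

$$
\Big|\int_Iv\,ds\Big|\le C\,l\,V_l(z)\qquad\text{for every interval }I\subseteq[0,\infty)\text{ of length at most }l .
$$

Each of the weights $\theta$ and $l-\theta$ is an integral of indicator functions of intervals, with total mass $l$. Hence (3.2) yields $\int_a^1\phi\le Cl^2V_l(z)$ for all $a\in[0,1]$. Therefore

$$
eZ(1)-Z(0)\le\int_0^1e^s\phi\,ds=\int_0^1\phi\,ds+\int_0^1e^a\int_a^1\phi\,ds\,da\le Cl^2V_l(z).
$$

Finally, $l^2V_l(z)\le l\,\omega_\lambda(z)^2+l^2V_\lambda(z)\le2\lambda^2V_\lambda(z)$. Take the supremum over $l$. ∎

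### 3.2 Convergence results

Fix a run of (1.1) as in the definition of $\mathcal E(t)$. We first compare it with trajectories. Comparisons of this kind are standard; see [10].

**Lemma 3.4.** There are points $p_n\in\operatorname{dom}A$, $n\in\mathbf N$, such that $p_0=z^K$, $p_n=z^*$ for $n>r_{-1}$, $|Ap_n|\le1$, and

$$
\|p_n-S(n'-n)p_{n'}\|^2\le2\sum_{n\le i<n'}d_i^2\qquad(n<n'). \tag{3.3}
$$

*Proof.* Let $u$ be a trajectory of speed at most $1$, and put $F=(g_k,h_k)$. By monotonicity,

$$
\tfrac12\tfrac d{ds}\|z^k-sF-u(s)\|^2=-\langle F+\dot u,z^k-u\rangle+s\langle F+\dot u,F\rangle\le2s .
$$

The projection onto $X\times Y$ is nonexpansive and fixes $u(t_k)$. Hence

$$
\|z^{k+1}-u(t_k)\|^2\le\|z^k-u(0)\|^2+2t_k^2. \tag{3.4}
$$

For $n\le r_{-1}$, let $m$ be the largest index with $r_m\ge n$, and set $p_n=S(r_m-n)z^{m+1}$. For larger $n$, set $p_n=z^*$. Only (3.3) with $n\le r_{-1}$ needs proof.

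Suppose that $n'\le r_{-1}$, with corresponding index $m'$. Sum (3.4) over $m'<k\le m$ along the trajectory from $z^{m'+1}$, and then apply $S(r_m-n)$. These indices are exactly those with $n\le r_k<n'$, so (3.3) follows.

If $n'>r_{-1}$, argue in the same way with the constant trajectory $z^*$, using $\|z^0-z^*\|\le t_{-1}$. ∎

**Lemma 3.5.** For $\rho\ge1$ and $n\in\mathbf N$,

$$
V_\rho(p_n)\le C\sum_{i\in\mathbf N}\frac{d_{n+i}^2}{\rho+i}.
$$

In particular, $V_\rho(z^K)\le C\Sigma_\rho$ and $V_1(p_n)\le C(n+1)B$.

*Proof.* After shifting the indices in (3.3), we may assume $n=0$. For an integer $q\ge2$ to be chosen, put

$$
\alpha_j=\omega_1\big(S(q^j)p_{2q^j}\big),\qquad D_j^2=2\sum_{i<2q^j}d_i^2 .
$$

The point $z'=S(2q^{j+1}-2q^j)p_{2q^{j+1}}$ satisfies $\omega_1(z')\le\alpha_{j+1}$ and $\|z'-p_{2q^j}\|\le D_{j+1}$. By Lemma 3.1(i), the point $w=J_1z'$ satisfies

$$
|Aw|\le2\alpha_{j+1},\qquad\|w-p_{2q^j}\|\le D_{j+1}+2\alpha_{j+1}.
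$$

Lemma 3.3(i) with $T=q^j$ now gives

$$
\alpha_j^2\le C_0\big(\alpha_{j+1}^2+q^{-2j}D_{j+1}^2\big),
$$

where $C_0$ does not depend on $q$. Fix $q\ge2C_0$, and let $q^{j_0}\le\rho<q^{j_0+1}$. Multiply by $q^j$ and sum over $j\ge j_0$. Only finitely many $\alpha_j$ are nonzero, so the first term on the right can be absorbed:

$$
\sum_{j\ge j_0}q^j\alpha_j^2\le C\sum_{j\ge j_0}q^{-j}D_j^2 .
$$

For $q^j\le\lambda\le q^{j+1}$, comparing $p_0$ with $S(2q^j)p_{2q^j}$ gives $\omega_\lambda(p_0)\le2D_j+q^{j+1}\alpha_j$. Hence

$$
V_\rho(p_0)\le\sum_{j\ge j_0}q^{-j}\big(2D_j+q^{j+1}\alpha_j\big)^2\le C\sum_{j\ge j_0}q^{-j}D_j^2\le C\sum_i\frac{d_i^2}{\rho+i}.
$$

The last claim of the lemma uses $n+i+1\le(n+1)(i+1)$. ∎

**Theorem 3.1.** Every list satisfies $\mathcal E(t)\le CB(t)$. Moreover, $\mathcal E(t)\le C(\rho+\Sigma_\rho)$ for every $\rho\ge1$.

*Proof.* By Lemma 3.1(ii), it suffices to bound $V_0(p_0)$. Since $\omega_\lambda(p_0)\le\lambda$, we have $V_0(p_0)\le\rho+V_\rho(p_0)$. Lemma 3.5 then gives the second claim.

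For the first claim, define the following functions of $\lambda>0$:

$$
\psi_n=\frac{\omega_\lambda(p_n)}{\lambda},\qquad \chi_n=\min\Big\{1,\frac{3d_n}{\lambda}\Big\},\qquad W_n=V_\lambda(p_n).
$$

By Lemma 3.5, it remains to prove $\int_0^1\psi_0^2\,d\lambda\le CB$. Combining $\psi_n\le1$, (3.1), (3.3) and Lemma 3.3(ii), we get

$$
\psi_n\le\chi_n+\big(e^{-1}\psi_{n+1}^2+CW_{n+1}\big)^{1/2}. \tag{3.5}
$$

*Step 1: a bound for $W_n$.* Squaring (3.5) and using Young's inequality gives

$$
\psi_n^2\le C\chi_n^2+e^{-7/8}\psi_{n+1}^2+C_1W_{n+1}.
$$

Choose $\Lambda>0$ with $e^{-7/8}+C_1/\Lambda=e^{-3/4}$. Put $\kappa(\lambda)=\lambda e^{\Lambda\lambda}$ and $M_n=\int_0^1\kappa\psi_n^2\,d\lambda$.

We have $W_n(\lambda)=\int_\lambda^1\psi_n^2+V_1(p_n)$ and $\int_0^\lambda\kappa\le\kappa(\lambda)/\Lambda$. By Fubini's theorem,

$$
\int_0^1\kappa W_n\,d\lambda\le\frac{M_n}{\Lambda}+CV_1(p_n),\qquad \int_0^1W_n\,d\lambda\le M_n+V_1(p_n).
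$$

Since $\chi_n^2\le(3d_n/\lambda)^{3/2}$, Lemma 3.5 gives

$$
M_n\le e^{-3/4}M_{n+1}+C\big(d_n^{3/2}+(n+1)B\big).
$$

Now $M_n=0$ for large $n$, and $e^{-3i/4}d_i^{3/2}\le e^{-i}d_i+e^{-i/2}d_i^2$. Hence

$$
e^{-3n/4}M_n\le C\sum_{i\ge n}e^{-3i/4}\big(d_i^{3/2}+(i+1)B\big)\le CB .
$$

It follows that $\int_0^1W_n\,d\lambda\le Ce^{3n/4}B$.

*Step 2: the bound for $\psi_0$.* Backward induction in (3.5), using the triangle inequality in $\mathbf R^2$, gives

$$
\psi_0\le\sum_ne^{-n/2}\chi_n+\Big(C\sum_ne^{-n}W_{n+1}\Big)^{1/2}.
$$

By Step 1, the square of the second term has integral at most $CB$ over $(0,1)$.

For the first term, let $i\le j$. Hölder's inequality on $(0,\infty)$ gives

$$
\int\chi_i\chi_j\,d\lambda\le\|\chi_i\|_{4/3}\|\chi_j\|_4=Cd_i^{3/4}d_j^{1/4}.
$$

Therefore

$$
e^{-(i+j)/2}\int\chi_i\chi_j\,d\lambda\le Ce^{-(j-i)/4}(e^{-i}d_i)^{3/4}(e^{-j}d_j)^{1/4}\le Ce^{-(j-i)/4}\big(e^{-i}d_i+e^{-j}d_j\big).
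$$

The sum over all $i\le j$ is at most $C\Gamma$. ∎

### 3.3 Lower bounds

In both constructions below, $X$ and $Y$ are whole Euclidean spaces, the origin is a saddle-point, and $f^*=0$. We start at $z^{-1}=0$ and take $t_{-1}=R$ as an actual step. The subgradients have norm at most $1$, so $\|z^0\|\le R$, as required.

**Lemma 3.6.** For every $\rho>0$, we have $\mathcal E(t)\ge\frac1{16}\min\{\rho,\Sigma_\rho\}$.

*Proof.* Put $\beta=\min\{1,\rho/\Sigma_\rho\}$ and $a_i=\beta t_i/(2\rho+2r_i)$. Then $\sum_i a_i^2\le1/4$ and $a_ir_i\le t_i/2$. With an orthonormal basis $\mathbf e_{-1},\dots,\mathbf e_K$ of $Y$, define

$$
v_k=\tfrac12\Big(\mathbf e_k-\sum_{i<k}a_i\mathbf e_i\Big),\qquad f(x,y)=\tfrac12x^2-\max_{-1\le k\le K}\langle v_k,y\rangle_+ .
$$

Note that $\|v_k\|\le1$. Let $x^k=0$ and $y^{k+1}=y^k-t_kv_k$. Then $y_i^k=0$ for $i\ge k$, and $y_i^k\le-t_i/4$ for $i<k$. Consequently,

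$$
\langle v_k,y^k\rangle=\tfrac12\sum_{i<k}a_i|y_i^k|\ge\langle v_j,y^k\rangle_+\qquad\text{for all }j .
$$

So $h_k=v_k$ is a valid subgradient. Finally, $-f(z^K)\ge\frac18\sum_ia_it_i=\beta\Sigma_\rho/16$. ∎

For the second part of $B$, we let each step excite its own oscillator. We then tune the frequencies so that all oscillators contribute with the same sign at the last iterate. Put

$$
\varepsilon_k=\Big(\sum_{n\le r_k}d_n^2\Big)^{1/2},\qquad I=\{k:\ \varepsilon_k\le1\text{ and }32\varepsilon_k\le r_k\}.
$$

Note that $\sum_{i\ge k}t_i^2\le\varepsilon_k^2$.

**Lemma 3.7.** We have $\mathcal E(t)\ge c\sum_{k\in I}t_k^2e^{-r_k}/\varepsilon_k$.

*Proof.* *Step 1: the frequencies.* For $k\in I$, $k<m\le K$ and $\nu\in[1/\varepsilon_k,2/\varepsilon_k]$, let

$$
\zeta_k^m=\prod_{k<i<m}\Big(1-t_i\big(\tfrac12+\mathrm i\nu\big)\Big).
$$

An argument of $\zeta_k^K$ is $-\sum_{i>k}\arctan\frac{\nu t_i}{1-t_i/2}$. Since $t_i\le1$ and $\nu t_i\le2$, each arctangent has derivative at least $t_i/10$ with respect to $\nu$. So the argument sweeps an interval of length at least $r_k/(10\varepsilon_k)>\pi$.

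Fix $\nu=\nu_k$ such that $(\zeta_k^K)^2$ is a positive multiple of $\mathrm i$. Put $\sigma_k=(\nu_k^2+1/4)^{1/2}$, so that $\sigma_k^2\le5/\varepsilon_k^2$. The $i$th factor has squared modulus $1-t_i+\sigma_k^2t_i^2$, which lies between $e^{-t_i}$ and $e^{-t_i+\sigma_k^2t_i^2}$. Hence

$$
e^{-(r_k-r_{m-1})}\le|\zeta_k^m|^2\le e^{5-(r_k-r_{m-1})}. \tag{3.6}
$$

*Step 2: the run.* Let $x=\xi\in\mathbf R^I$ and $y=(\eta,w)\in\mathbf R^I\times\mathbf R^I$. For $\gamma>0$, set

$$
f(x,y)=\sum_{k\in I}\Big(\tfrac12\xi_k^2+\sigma_k\xi_k\eta_k\Big)-\gamma\max_{k\in I}\,(5w_k-\eta_k)_+ .
$$

At a step $k\in I$, we use the gradient of the $k$th affine piece of the maximum. At all other indices we use its zero piece. We compute the resulting sequence and then check that these choices are valid.

The coordinates with index $k$ vanish up to and including $z^k$. Step $k$ sets them to $(\xi_k,\eta_k,w_k)=\gamma t_k(0,1,-5)$. Afterwards $w_k$ is constant, and step $i$ multiplies $(\xi_k,\eta_k)$ by $\mathrm{Id}-t_iM$, where

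$$
M=\begin{pmatrix}1&\sigma_k\\-\sigma_k&0\end{pmatrix},\qquad\big(M-\tfrac12\mathrm{Id}\big)^2=-\nu_k^2\,\mathrm{Id}.
$$

Thus, at $z^m$ with $m>k$,

$$
\xi_k=\gamma t_k\frac{\sigma_k}{\nu_k}\operatorname{Im}\zeta_k^m,\qquad
\eta_k=\gamma t_k\Big(\operatorname{Re}\zeta_k^m-\frac{\operatorname{Im}\zeta_k^m}{2\nu_k}\Big). \tag{3.7}
$$

Since $\nu_k\ge1$, both have modulus at most $2\gamma t_k|\zeta_k^m|\le25\gamma t_k$. So every piece already used is nonpositive, and every unused piece is zero. The maximum vanishes along the run, and our subgradients are valid.

*Step 3: the subgradient bound.* By (3.6) and (3.7), the gradient of the quadratic part at $z^m$, $m\ge0$, has squared norm at most

$$
C\gamma^2\sum_{k\in I,\ k<m}\frac{t_k^2}{\varepsilon_k^2}\,e^{-(r_k-r_{m-1})}\le C\gamma^2 .
$$

Here we grouped the indices by $\lfloor r_k\rfloor$ and used that $\sum t_k^2/\varepsilon_k^2\le1$ in each group. The maximum contributes a vector of norm at most $6\gamma$. So a small absolute constant $\gamma$ gives $\|(g_m,h_m)\|\le1$ throughout.

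*Step 4: the last value.* By (3.7), (3.6) and the choice of $\nu_k$,

$$
f(z^K)=\sum_{k\in I}\gamma^2t_k^2\,\frac{\sigma_k^2}{2\nu_k}\operatorname{Im}\big[(\zeta_k^K)^2\big]\ge\frac{\gamma^2}{2}\sum_{k\in I}\frac{t_k^2e^{-r_k}}{\varepsilon_k}. \qquad\blacksquare
$$

**Theorem 3.2.** Every list satisfies $\mathcal E(t)\ge c\min\{B(t),1\}$.

*Proof.* If $\Sigma_1\ge1$, use Lemma 3.6 with $\rho=1$. Otherwise that lemma gives $\Sigma_1\le16\mathcal E(t)$, and it remains to prove $\Gamma\le C\mathcal E(t)$.

Put $\delta_n=(d_0^2+\dots+d_n^2)^{1/2}$ and $\delta_{-1}=0$. Since $d_n^2/\delta_n\ge\delta_n-\delta_{n-1}$,

$$
\sum_{k=-1}^{K-1}\frac{t_k^2e^{-r_k}}{\varepsilon_k}\ge e^{-1}\sum_ne^{-n}(\delta_n-\delta_{n-1})=e^{-1}(1-e^{-1})\sum_ne^{-n}\delta_n\ge c\,\Gamma .
$$

We split the sum on the left into three parts.

- The indices in $I$ contribute at most $C\mathcal E(t)$, by Lemma 3.7.
- The other indices with $\varepsilon_k>1/32$ contribute at most $32\Sigma_1$.
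- Every remaining index has $r_k<32\varepsilon_k\le1$, and hence $\varepsilon_k=d_0$. These indices contribute at most $\min\{d_0,33\Sigma_{d_0}\}$. This is at most $C\mathcal E(t)$, by Lemma 3.6 with $\rho=d_0$. ∎

### 3.4 The best order

**Theorem 3.3.** Every list satisfies $c\,\mathcal E(t^\downarrow)\le\mathcal E(t)\le C\,\mathcal E(t^\uparrow)$.

*Proof.* Let $t'$ arise from $t$ by any number of exchanges of adjacent steps, each of which moves the larger step earlier. Such exchanges lead from $t^\uparrow$ to $t$ and from $t$ to $t^\downarrow$. So it suffices to prove $\mathcal E(t')\le C\mathcal E(t)$.

Let $\varphi$ be convex and nonincreasing. Consider one exchange, of steps $a\ge b$, with time $r$ remaining after both. It decreases $\sum_kt_k^2\varphi(r_k)$ by

$$
a^2\big(\varphi(r)-\varphi(r+b)\big)-b^2\big(\varphi(r)-\varphi(r+a)\big).
$$

This is nonnegative, because $\varphi(r)-\varphi(r+b)\ge\frac ba\big(\varphi(r)-\varphi(r+a)\big)\ge0$.

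Taking $\varphi(r)=1/(\rho+r)$ gives $\Sigma_\rho(t')\le\Sigma_\rho(t)$. Taking $\varphi(r)=(n+2-r)_+$ gives

$$
d_n(t')\le\sum_{i\le n+1}\sqrt{n+2-i}\;d_i(t),
$$

and hence $\Gamma(t')\le C\Gamma(t)$. Thus $B(t')\le CB(t)$.

If $B(t)\le1$, Theorems 3.1 and 3.2 finish the proof. If $B(t)>1$, then $\mathcal E(t)\ge c$. In that case put $\rho=1+16\mathcal E(t)$. Lemma 3.6 forces $\Sigma_\rho(t)\le16\mathcal E(t)$, and Theorem 3.1 gives

$$
\mathcal E(t')\le C\big(\rho+\Sigma_\rho(t)\big)\le C\mathcal E(t). \qquad\blacksquare
$$

Theorems 3.1–3.3 prove (1.2).

## 4 Examples of step sizes

In computations we use $B\ge\Sigma_1+d_0$ and the following consequence of the Cauchy–Schwarz inequality:

$$
B\le2\Sigma_1+C\sqrt Q,\qquad\text{where}\quad Q=\sum_{k=-1}^{K-1}t_k^2e^{-r_k}\le\Sigma_1 . \tag{4.1}
$$

We write $\tau_K=t_0+\dots+t_{K-1}$, so that $r_{-1}=\tau_K$.

### 4.1 Square summable and harmonic steps

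Let $(t_k)_{k\in\mathbf N}$ be an infinite sequence. By (1.2) and (4.1), $\mathcal E(t_0,\dots,t_{K-1})\to0$ if and only if

$$
\tau_K\to\infty\qquad\text{and}\qquad\sum_{k=0}^{K-1}\frac{t_k^2}{1+\tau_K-\tau_{k+1}}\to0 .
$$

By dominated convergence, this holds when $\sum t_k=\infty$ and $\sum t_k^2<\infty$. So the hypotheses of [9] imply $f(z^k)\to f^*$ for our class of functions.

Now fix $\mu,G,R$, and consider the steps $1,\frac12,\dots,\frac1K$.

In descending order, the indices $k\le\sqrt K$ have $r_k$ of order $\log K$, and the other squared steps sum to $O(K^{-1/2})$. Hence $\Sigma_1$ has order $1/\log K$, while $Q$ is bounded by a negative power of $K$. The error has order $1/\log K$.

In ascending order, which is the order given by the formula $t_k=1/(K+1-k)$ in [9], the last step equals $1$. The error is then at least $cG^2\min\{1,1/\mu\}$ for every $K$.

### 4.2 Optimal steps

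**Theorem 4.1.** In (i) and (ii), let $K$ be sufficiently large in terms of $\mu R/G$.

(i) Over all lists of length $K$,

$$
\inf_t\mathcal E(t)\asymp\frac{GR+G^2/\mu}{\sqrt K}.
$$

(ii) Over ascending lists of length $K$, and also over constant lists,

$$
\inf_t\mathcal E(t)\asymp\Big(\frac{G^4R^2}{\mu K}\Big)^{1/3}.
$$

(iii) Over infinite sequences,

$$
\inf_{(t_k)}\ \limsup_{K\to\infty}K^{1/3}\,\mathcal E(t_0,\dots,t_{K-1})\asymp\Big(\frac{G^4R^2}{\mu}\Big)^{1/3}.
$$

*Proof.* Let $\mu=G=1$. By (1.2), it suffices to prove these statements for $B$.

*Lower bounds in (i) and (ii).* If $\tau_K<1$, then $B\ge R^2/2$, which exceeds both bounds for large $K$.

Suppose that $\tau_K\ge1$. The steps with $k\ge0$ and $r_k<1$ have sum at least $1$, so $d_0\ge K^{-1/2}$. Also,

$$
\Sigma_1\ge\frac{R^2+\tau_K^2/K}{2\tau_K}\ge\frac R{\sqrt K}.
$$

This gives (i).

In an ascending list, the steps with $r_k<1$ have mean at least $\tau_K/K$. Their sum of squares is at least their sum times their mean, so $d_0^2\ge\tau_K/K$. Therefore

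$$
B\ge\frac{R^2}{2\tau_K}+\sqrt{\frac{\tau_K}{K}}\ge c\Big(\frac{R^2}{K}\Big)^{1/3}.
$$

*Lower bound in (iii).* Suppose that $B(t_0,\dots,t_{K-1})\le\beta K^{-1/3}$ for all large $K$. Then $t_k\to0$ and $\tau_K\to\infty$. So we can choose large indices $K_0<K_1<\cdots$ with $1\le\tau_{K_{n+1}}-\tau_{K_n}\le2$. For the list of length $K_{n+1}$,

$$
\frac1{K_{n+1}-K_n}\le\sum_{K_n\le k<K_{n+1}}t_k^2\le d_0^2+d_1^2\le e^2\beta^2K_{n+1}^{-2/3}.
$$

By concavity of the cube root, $K_{n+1}^{1/3}-K_n^{1/3}\ge1/(3e^2\beta^2)$. Hence

$$
R^2\le(1+\tau_{K_n})\,\beta K_n^{-1/3}\le(1+\tau_{K_0}+2n)\,\frac{3e^2\beta^3}{n}.
$$

Letting $n\to\infty$ gives $\beta^3\ge R^2/(6e^2)$.

*Upper bound in (i).* We combine the linear decay of [14] with a harmonic tail. Let $N=\lceil K/2\rceil$, and take the descending list $t_k=a_k+b_k$, where

$$
a_k=\frac{R\,(N-k)_+}{K^{3/2}},\qquad b_k=\frac4{K^{3/4}+(k-N)_+}.
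$$

Then $\tau_K\ge R\sqrt K/8$, $\sum a_k^2\le R^2$ and $\sum b_k^2\le16/\sqrt K$.

For $0\le k\le N-2$ we have $r_k\ge RK^{-3/2}(N-k)^2/4$, so $a_k^2/r_k\le4RK^{-3/2}$. Also $a_{N-1}^2=R^2K^{-3}$. Thus $\Sigma_1\le C(R+1)/\sqrt K$ for large $K$.

For $k\ge N-1$, comparing $\sum_{i>k}b_i$ with an integral gives

$$
e^{-r_k}\le16\,K^{-4}\big(K^{3/4}+k+1-N\big)^4 .
$$

So $e^{-r_k}\le16/K$ for $k<N$, and $t_k^2e^{-r_k}\le C/K^2$ for $k\ge N$. Hence $Q\le C(R^2+1)/K$, and (4.1) gives the claim.

*Upper bounds in (ii) and (iii).* Put $\alpha=(R^2/K)^{2/3}$, and take, respectively,

$$
t_k=\alpha\qquad\text{and}\qquad t_k=\Big(\frac{R^2}{k+1+R^2}\Big)^{2/3}.
$$

For large $K$, both choices satisfy $\sum_{k=-1}^{K-1}t_k^2\le4R^2$, and $\alpha/2\le t_k\le2\alpha$ for $K/2\le k<K$.

The indices $k<K/2$ have $r_k\ge\alpha K/5$. They contribute at most $20R^2/(\alpha K)=20\sqrt\alpha$ to $\Sigma_1$, and at most $4R^2e^{-\alpha K/5}=o(\alpha)$ to $Q$.

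The other indices have $r_k\ge\alpha(K-1-k)/2$. They contribute at most $C\alpha\log K=o(\sqrt\alpha)$ to $\Sigma_1$, and at most $C\alpha$ to $Q$.

By (4.1), $B\le C\sqrt\alpha=C(R^2/K)^{1/3}$ for large $K$. ∎

## 5 Conclusion

Under strong convexity in one variable, the worst-case last value of (1.1) is governed by $B(t)$, and sorting the steps in descending order is optimal up to an absolute constant. The reason is that late steps excite rotations that have no time to decay. These rotations limit constant steps, ascending steps, and steps chosen without knowing $K$ to the rate $K^{-1/3}$.

Our lower bounds use dimension proportional to $K$ and unfavorable choices of subgradients. We have not determined the error of a general list in a fixed dimension, nor whether Theorem 3.3 holds with $c=C=1$. The $\ell_1$-regularized example of [9] is strongly convex in only part of the minimizing variable, and it is not covered.
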